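\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\MH}{\mathcal{H}}
\newcommand{\MF}{\mathcal{F}}
\newcommand{\MC}{\mathcal{C}}
\newcommand{\MD}{\mathcal{D}}
\newcommand{\MA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\DeclareMathOperator{\Tdim}{Tdim}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\Maj}{Maj}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}

\title{Tight closure bounds for thresholds under weighted votes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many thresholds a weighted vote of online learnable classes can express. If each class has Littlestone dimension and dual Littlestone dimension at most $\ell$, then votes with margin $\gamma$ express at most $2^{O(\ell/\gamma)}$ thresholds, however many classes take part. This is optimal in both parameters. In particular, the largest threshold dimension of a majority of $k$ such classes is $2^{\Theta(k\ell)}$. For the majority rule and classes of any fixed threshold dimension, this removes the factor $\log k$ from the exponent in a bound of Ghazi, Golowich, Kumar and Manurangsi, who asked whether that factor is needed. The proof rests on a maximal inequality for the Hilbert transform over a Littlestone class.
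\end{abstract}

\section{Introduction}
Let $\MH_1,\ldots,\MH_k$ be classes of functions $X\to\{0,1\}$. A rule $G:\{0,1\}^k\to\{0,1\}$ combines them into the class $G(\MH_1,\ldots,\MH_k)$ of functions $x\mapsto G(h_1(x),\ldots,h_k(x))$ with $h_c\in\MH_c$. We are interested in the \emph{threshold dimension} (Definition~\ref{def:tdim}) of the combined class, which is the length of the longest linear order that it encodes. Long orders are exactly what obstructs online learning and private learning \cite{ALMM,BLM}.

Alon et al.~\cite{ABMS} bounded this quantity when each $\MH_c$ has threshold dimension at most $d$. Ghazi et al.~\cite{GGKM} improved their bound to $2^{O(kd\log k)}$, gave a lower bound of $2^{\Omega(kd)}$, and asked for the gap to be closed. Their upper bound is a multicolor Ramsey number. The logarithm of that number is now known to have order $kd\log k$ \cite{Ramsey}, so better Ramsey estimates cannot close the gap.

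We study the question for weighted votes, the rules used in boosting and in prediction with expert advice. For real weights with $\sum_c|w_c|\le1$, write $\sum_cw_c\MH_c=\{\sum_cw_ch_c:h_c\in\MH_c\}$. Let $\ell$ bound the Littlestone dimension (Definition~\ref{def:ldim}) of every $\MH_c$ and of its dual. We prove the following.
\begin{enumerate}
\item The class $\sum_cw_c\MH_c$ expresses at most $2^{O(\ell/\gamma)}$ thresholds with margin $\gamma$, for every $k$ (Theorem~\ref{thm:margin}). It can express $2^{\Omega(\ell/\gamma)}$ of them (Proposition~\ref{prop:lb}). The known bounds on sequential Rademacher complexity \cite{RST,ABDMNY} give $2^{O(\ell/\gamma^2)}$.
\item The majority of $\MH_1,\ldots,\MH_k$ has threshold dimension at most $2^{O(k\ell)}$ (Corollary~\ref{cor:maj}), and this is also tight. The Littlestone closure bound of \cite{GGKM} gives $2^{O(k\ell\log k)}$.
\item If we only assume that each $\MH_c$ has threshold dimension at most $d$, then both upper bounds hold with $\ell=O(d^6)$, by a theorem of Terry \cite{Terry}. They hold with $\ell=O(d\log^2d)$ by a sharper estimate announced in the same paper. The corresponding lower bounds are $2^{\Omega(d/\gamma)}$ and $2^{\Omega(kd)}$. Thus for each fixed $d\ge6$ the answer for majority is $2^{\Theta(k)}$ and not $k^{\Theta(k)}$.
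\end{enumerate}
We do not settle the question of \cite{GGKM} for arbitrary rules $G$; see Section~\ref{sec:future}.

The first result is an optimal quantitative form of the fact that averages of stable relations are stable, due to Ben Yaacov and Keisler \cite{BK}. It cannot be obtained by bounding the depth of shattered trees, because that depth can be quadratic in $1/\gamma$. To see this, take $n$ points and give equal weight to each class of the form $\{h,1-h\}$. Given any labeling, choose from each class a member closest to it. The resulting vote realizes the labeling with margin $\Omega(1/\sqrt n)$.

Instead we test the vote against the Hilbert kernel $1/(i-j)$. For sums of rank-one matrices this is the classical argument of Kwapie\'n and Pe\l czy\'nski \cite{KP}, which relies on Hilbert's inequality. Our main step is an inequality that plays the same role for every Littlestone class (Theorem~\ref{thm:max}).

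\section{A maximal inequality for Littlestone classes}
\subsection{Preliminaries}
We write $[n]=\{1,\ldots,n\}$, and $\One[\cdot]$ for the indicator of a condition. Logarithms are natural, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. For a distribution $\mu$ and a function $g$ on a finite set, $\ip{\mu}{g}=\sum_x\mu(x)g(x)$. The rule $\Maj_k$ equals $1$ when more than $k/2$ of its $k$ inputs do.

\begin{defn}[Littlestone dimension]\label{def:ldim}
Label the internal nodes of a complete binary tree by points of $X$, and the two edges below each such node by $0$ and $1$. A class $\MH\subseteq\{0,1\}^X$ {\normalfont shatters} the tree if the labeled points on each root-to-leaf path agree with some $h\in\MH$. The {\normalfont Littlestone dimension} $\Ldim(\MH)$ is the largest depth of a shattered tree. We write $\Ldim^*(\MH)$ for the Littlestone dimension of the {\normalfont dual class} $\{h\mapsto h(x):x\in X\}$, whose domain is $\MH$.
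\end{defn}

We use three known results.

\begin{lemma}[\cite{GGKM}]\label{lem:closure}
Let $k\ge2$ and $G:\{0,1\}^k\to\{0,1\}$. If $\Ldim(\MH_c)\le L$ for all $c\in[k]$, then $\Ldim(G(\MH_1,\ldots,\MH_k))=O(kL\log k)$.
\end{lemma}

The same statement holds for $\Ldim^*$. Indeed, on the domain $\MH_1\times\cdots\times\MH_k$, let $\MC_c$ consist of the functions $(h_1,\ldots,h_k)\mapsto h_c(x)$ for $x\in X$. Then $\Ldim(\MC_c)=\Ldim^*(\MH_c)$. The dual of $G(\MH_1,\ldots,\MH_k)$, viewed on this domain, is contained in $G(\MC_1,\ldots,\MC_k)$.

The next lemma combines the symmetrization theorem of Rakhlin et al.~\cite{RST} with the bound of Alon et al.~\cite{ABDMNY} on sequential Rademacher complexity.

\begin{lemma}[\cite{RST,ABDMNY}]\label{lem:lln}
Let $\MC$ be a class of Boolean functions on a finite set, with $\Ldim(\MC)\le L$. Let $Z_1,\ldots,Z_n$ be random elements of that set, adapted to a filtration $(\MA_s)$. Then
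\[
\E\max_{f\in\MC}\Big|\sum_{s=1}^n\big(f(Z_s)-\E[f(Z_s)\mid\MA_{s-1}]\big)\Big|=O\big(\sqrt{Ln}\big).
\]
\end{lemma}

The third result, due to Hanneke et al., is an online learner that predicts by a vote and rarely has a small margin.

\begin{lemma}[\cite{HLM}]\label{lem:learner}
Let $\MH$ be a nonempty finite class with $\Ldim(\MH)\le L$, where $L\ge1$. There are an integer $K$ with $L\le K=O(L)$ and a map $S\mapsto p_S$, from finite sequences of labeled examples to distributions on $\MH$, with the following property. Suppose that $(x_1,y_1),\ldots,(x_n,y_n)$ is labeled by a member of $\MH$, and that
\[
\Pr_{h\sim p_{S_j}}[h(x_j)\ne y_j]>1/3\qquad\text{for all }j\in[n],
\]
where $S_j$ consists of the first $j-1$ examples. Then $n\le K$.
\end{lemma}

Finally we recall conjugate functions. Let $X$ be finite. A \emph{placement} is a map $\psi$ from the unit circle to $X$ that is constant on each of finitely many arcs partitioning the circle. For $g:X\to\R$ and $|z|<1$, define real numbers $u_g(z)$ and $v_g(z)$ by
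\[
u_g(z)+\mathrm{i}\,v_g(z)=\frac1{2\pi}\int_0^{2\pi}\frac{e^{\mathrm{i}\phi}+z}{e^{\mathrm{i}\phi}-z}\;g(\psi(e^{\mathrm{i}\phi}))\,d\phi .
\]
This function is analytic in $z$ and linear in $g$, and $v_g(0)=0$. At $z=re^{\mathrm{i}\theta}$ the real and imaginary parts of the kernel are $P_r(\theta-\phi)$ and $Q_r(\theta-\phi)$, where
\[
P_r(t)=\frac{1-r^2}{1-2r\cos t+r^2},\qquad Q_r(t)=\frac{2r\sin t}{1-2r\cos t+r^2}.
\]
Since $P_r/2\pi$ is a probability density, $u_g(z)=\ip{\omega_z}{g}$ for a distribution $\omega_z$ on $X$. Comparing the two kernels gives
\begin{equation}\label{eq:crude}
|v_g(z)|\le\frac{2r}{1-r^2}\,\ip{\omega_z}{|g|}\qquad\text{whenever }|z|\le r<1.
\end{equation}
The boundary values of $v_g$ form the Hilbert transform of $g\circ\psi$.

\subsection{The inequality}

\begin{theorem}\label{thm:max}
Let $X$ be finite and let $\MH\subseteq\{0,1\}^X$ be nonempty, with $\Ldim(\MH)\le L$ and $\Ldim^*(\MH)\le L^*$, where $L,L^*\ge1$. For every placement and every $r\in(0,1)$,
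\[
\frac1{2\pi}\int_0^{2\pi}\max_{h\in\MH}|v_h(re^{\mathrm{i}\theta})|\,d\theta
\;=\;O\big(L\log(2+L^*/L)\big)\;=\;O(L+L^*).
\]
\end{theorem}

Fix $\MH$, $\psi$ and $r$ for the rest of this section, and take $K$ and $p_S$ from Lemma~\ref{lem:learner}. Let $B_t$ be planar Brownian motion started at $0$, with its usual filtration $(\MA_t)$. Let $T$ be the first time that $|B_t|=r$. The point $B_T$ is uniform on the circle of radius $r$, so our task is to bound $\E\max_h|v_h(B_T)|$. Put $\mu_t=\omega_{B_{\min(t,T)}}$. Each $\omega_z(x)$ is bounded and harmonic in $z$, so $\mu_t$ is a continuous martingale of distributions on $X$.

We will use chaining. Since $\mu_t$ changes with time, the approximations to $h$ must change as well. A \emph{process with $a$ pieces} consists of stopping times $0=\sigma_0\le\cdots\le\sigma_a=T$ and random functions $g^1,\ldots,g^a:X\to[-1,1]$, where $g^j$ is $\MA_{\sigma_{j-1}}$-measurable. We write $g_t=g^j$ for $t\in[\sigma_{j-1},\sigma_j)$, and set
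\[
J(g)=\sum_{j=1}^a\big(v_{g^j}(B_{\sigma_j})-v_{g^j}(B_{\sigma_{j-1}})\big).
\]
Subdividing a piece does not change $J$, so $J$ is linear. For the process constantly equal to $h$ we have $J(h)=v_h(B_T)$. We say that a $[0,1]$-valued process $f$ \emph{$\epsilon$-tracks} $h$ on a given Brownian path if
\[
\ip{\mu_t}{|f_t-h|}\le3\epsilon\qquad\text{for all }t<T.
\]

The proof uses two lemmas, both established in Section~\ref{sec:lemmas}. The first is a stopped form of Zygmund's exponential estimate for conjugate functions \cite{Zygmund}.

\begin{lemma}\label{lem:exp}
Let $g$ be a process with $a$ pieces and let $\eta>0$. Let $E$ be the event that $|\ip{\mu_t}{g_t}|\le\eta$ for all $t<T$. Then $\E\big[\One[E]\exp(|J(g)|/\eta)\big]\le2^{a+1}$.
\end{lemma}

The second gives a prior on processes under which every hypothesis is tracked with fairly large probability. It is essential that its bound does not depend on $r$ or $|X|$.

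\begin{lemma}\label{lem:prior}
For each $\epsilon\in(0,1/2]$ there are a probability distribution $\Pi$ on a set of indices $\alpha$, not depending on the Brownian path, a jointly measurable family of $[0,1]$-valued processes $f^\alpha$ with at most $K+1$ pieces, and a random variable $A\ge0$, such that:
\begin{enumerate}
\item Almost surely, $\Pi\{\alpha:f^\alpha\text{ $\epsilon$-tracks }h\}\ge e^{-A}$ for every $h\in\MH$.
\item $\E A=O\big(L\log(1/\epsilon)+L\log(2+L^*/L)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
For $i\ge1$, apply Lemma~\ref{lem:prior} with $\epsilon_i=2^{-i}$ to obtain $\Pi_i$ and $A_i$. Put $\epsilon_0=1$ and $A_0=0$, and let $\Pi_0$ be the point mass on the zero process, which $1$-tracks every $h$. Given the Brownian path, let $J_i(h)$ be the mean of $J(f^\alpha)$ when $\alpha$ is drawn from $\Pi_i$ conditioned on $f^\alpha$ $\epsilon_i$-tracking $h$. Thus $J_0(h)=0$.

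If $f^\alpha$ $\epsilon_i$-tracks $h$, then applying \eqref{eq:crude} at both ends of each nonempty piece gives
\[
|J(h-f^\alpha)|\le2(K+1)\cdot\frac{2r}{1-r^2}\cdot3\epsilon_i .
\]
Hence $J_i(h)\to v_h(B_T)$ as $i\to\infty$, and
\begin{equation}\label{eq:chain}
\max_h|v_h(B_T)|\le\sum_{i\ge1}\max_h|J_i(h)-J_{i-1}(h)|.
\end{equation}

Fix $i\ge1$ and let $\eta=9\epsilon_i$. For indices $\alpha$ of $\Pi_i$ and $\beta$ of $\Pi_{i-1}$, the process $f^\alpha-f^\beta$ has at most $2K+1$ pieces. Let $E_{\alpha\beta}$ be the event of Lemma~\ref{lem:exp} for this process, and define
\[
W_i=\iint\One[E_{\alpha\beta}]\exp\big(|J(f^\alpha-f^\beta)|/\eta\big)\,d\Pi_i(\alpha)\,d\Pi_{i-1}(\beta).
\]
By Lemma~\ref{lem:exp} and Fubini's theorem, $\E W_i\le2^{2K+2}$.

Suppose that $f^\alpha$ $\epsilon_i$-tracks $h$ and $f^\beta$ $\epsilon_{i-1}$-tracks the same $h$. Then $E_{\alpha\beta}$ holds, because $3\epsilon_i+3\epsilon_{i-1}=\eta$. For each $h$, such pairs $(\alpha,\beta)$ have measure at least $e^{-A_i-A_{i-1}}$. Jensen's inequality over these pairs gives
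\[
\exp\big(|J_i(h)-J_{i-1}(h)|/\eta\big)\le e^{A_i+A_{i-1}}W_i .
\]
The right side does not depend on $h$. Taking logarithms and then expectations, and using $\E\log W_i\le\log\E W_i$, we obtain
\[
\E\max_h|J_i(h)-J_{i-1}(h)|\le9\epsilon_i\big(\E A_i+\E A_{i-1}+2K+2\big)
=O\Big(2^{-i}L\big(i+\log(2+L^*/L)\big)\Big).
\]
Summing over $i$ in \eqref{eq:chain} proves the theorem.
\end{proof}

\subsection{Tracking a hypothesis along a martingale}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Let $\Delta_j$ be the $j$th term of $J(g)$, and let $E_j$ be the event that $|\ip{\mu_t}{g^j}|\le\eta$ on $[\sigma_{j-1},\sigma_j)$. We claim that
\begin{equation}\label{eq:piece}
\E\big[\One[E_j]\,e^{\Delta_j/\eta}\mid\MA_{\sigma_{j-1}}\big]\le2 .
\end{equation}
Condition on $\MA_{\sigma_{j-1}}$, and write $u=u_{g^j}$, $v=v_{g^j}$ and $z_0=B_{\sigma_{j-1}}$. If $|u(z_0)|>\eta$, then $E_j$ holds only when the piece is empty, in which case $\Delta_j=0$.

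Otherwise, let $\sigma$ be the minimum of $\sigma_j$ and $\inf\{t\ge\sigma_{j-1}:|u(B_t)|>\eta\}$. Then $|u(B_\sigma)|\le\eta$ by continuity, and $\sigma=\sigma_j$ on $E_j$. The function
\[
e^{v/\eta}\cos(u/\eta)=\operatorname{Re}\exp\big(-\mathrm{i}(u+\mathrm{i}v)/\eta\big)
\]
is harmonic, and it is bounded on $|z|\le r$. By optional stopping,
\[
\E\Big[e^{(v(B_\sigma)-v(z_0))/\eta}\cos\big(u(B_\sigma)/\eta\big)\Bigm|\MA_{\sigma_{j-1}}\Big]=\cos\big(u(z_0)/\eta\big)\le1 .
\]
The cosine inside the expectation is at least $\cos1>1/2$, which proves \eqref{eq:piece}.

Both $E_j$ and $\Delta_j$ are determined at time $\sigma_j$. Applying \eqref{eq:piece} for $j=a,\ldots,1$ therefore gives $\E[\One[E]e^{J(g)/\eta}]\le2^a$. Adding the same bound for $-g$ completes the proof.
\end{proof}

We turn to Lemma~\ref{lem:prior}. Fix $\epsilon\in(0,1/2]$ and an odd integer $m=O(\log(1/\epsilon))$ with $e^{-m/18}\le\epsilon$. Let $\MD$ be the class of functions
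\[
x\mapsto\One\big[\Maj_m(h_1(x),\ldots,h_m(x))\ne h_0(x)\big],\qquad h_0,\ldots,h_m\in\MH .
\]
It contains the zero function. By the dual form of Lemma~\ref{lem:closure}, $\Ldim^*(\MD)=O(L^*m\log m)=O(L^*/\epsilon)$.

We divide time into \emph{epochs}, during which no member of $\MD$ changes its measure by more than $\epsilon$. Let $\tau_0=0$, and let $\tau_{s+1}$ be the minimum of $T$ and
\[
\inf\Big\{t\ge\tau_s:\max_{D\in\MD}|\ip{\mu_t-\mu_{\tau_s}}{D}|\ge\epsilon\Big\}.
\]
Epoch $s$ is the interval $[\tau_s,\tau_{s+1})$. The number of nonempty epochs is $R=\min\{s:\tau_s=T\}$, which is almost surely finite because $\mu_t$ is uniformly continuous on $[0,T]$. The dual dimension is used only to bound $R$.

\begin{lemma}\label{lem:epochs}
$\E\log(2+R/L)\le\log(2+L^*/L)+O(\log(1/\epsilon))$.
\end{lemma}
\begin{proof}
For $s\ge1$, define an $\MA_{\tau_s}$-measurable function $\xi_s$ on $X$ as follows. If $\tau_s<T$, choose $\xi_s\in\MD\cup(-\MD)$ with $\ip{\mu_{\tau_s}-\mu_{\tau_{s-1}}}{\xi_s}\ge\epsilon$. Otherwise put $\xi_s=0$. Let $\bar\xi_s=\E[\xi_s\mid\MA_{\tau_{s-1}}]$. Since $\mu_t$ is a bounded martingale,
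\[
\E\ip{\mu_T}{\xi_s-\bar\xi_s}=\E\ip{\mu_{\tau_s}}{\xi_s}-\E\ip{\mu_{\tau_{s-1}}}{\bar\xi_s}
=\E\ip{\mu_{\tau_s}-\mu_{\tau_{s-1}}}{\xi_s}\ge\epsilon\Pr[R>s].
\]
Sum over $s\le n$. As $\mu_T$ is a probability distribution,
\[
\epsilon n\Pr[R>n]\le\E\max_{x\in X}\sum_{s=1}^n\big(\xi_s(x)-\bar\xi_s(x)\big).
\]
The positive and negative parts of $\xi_s$ form two adapted sequences of elements of $\MD$. Applying Lemma~\ref{lem:lln} to each, with $\MC$ the dual class of $\MD$, bounds the right side by $O(\sqrt{L^*n/\epsilon})$.

It follows that $Y=R\epsilon^3/L^*$ satisfies $\Pr[Y>t]=O(t^{-1/2})$ for $t\ge1$, and hence $\E\log(1+Y)=O(1)$. The lemma now follows from $2+R/L\le\epsilon^{-3}(2+L^*/L)(1+Y)$.
\end{proof}

The prior below is a randomized variant of the experts of Ben-David et al.~\cite{BPS}. An index guesses the epochs in which the learner of Lemma~\ref{lem:learner} needs correcting, and draws the corrections from the current distribution.

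\begin{proof}[Proof of Lemma~\ref{lem:prior}]
For a sequence $S$ of labeled examples and $h\in\MH$, define
\begin{align*}
F_S(x)&=\Pr_{h_1,\ldots,h_m\sim p_S}\big[\Maj_m(h_1(x),\ldots,h_m(x))=1\big],\\
\mathrm{Bad}(S,h)&=\Big\{x:\Pr_{h'\sim p_S}[h'(x)\ne h(x)]>1/3\Big\},
\end{align*}
where $h_1,\ldots,h_m$ are independent. By Hoeffding's inequality, $|F_S-h|\le\epsilon$ outside $\mathrm{Bad}(S,h)$. Moreover $|F_S-h|$ is a convex combination of members of $\MD$, so its mean changes by at most $\epsilon$ during an epoch. Therefore
\begin{equation}\label{eq:good}
\mu_{\tau_s}(\mathrm{Bad}(S,h))\le\epsilon\quad\Longrightarrow\quad\ip{\mu_t}{|F_S-h|}\le3\epsilon\ \text{ throughout epoch }s.
\end{equation}

An index $\alpha$ is a list of $a\le K$ triples $(s_j,U_j,y_j)$, with integers $0=s_0\le s_1\le\cdots\le s_a$, numbers $U_j\in[0,1]$ and labels $y_j\in\{0,1\}$. Under $\Pi$, the length $a$ is uniform on $\{0,\ldots,K\}$. Given $a$, the $U_j$, the $y_j$ and the gaps $b_j=s_j-s_{j-1}$ are all independent. The $U_j$ and $y_j$ are uniform, and
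\[
\Pr[b_j=b]=\frac1{(b+1)(b+2)}\qquad(b=0,1,2,\ldots).
\]
Fix an order on $X$, and let $x_j$ be the $U_j$-quantile of $\mu_{\tau_{s_j}}$. During epoch $s$, the process $f^\alpha$ equals $F_S$, where $S$ lists the examples $(x_j,y_j)$ with $s_j\le s$. It changes only at the stopping times $\tau_{s_1},\ldots,\tau_{s_a}$, and each new value is determined at the time of the change. So it is a process with at most $K+1$ pieces.

Now fix the Brownian path and $h\in\MH$, and generate a random index as follows. Start with $S$ empty and go through the epochs $s=0,\ldots,R-1$. While $\mu_{\tau_s}(\mathrm{Bad}(S,h))>\epsilon$, draw $U$ uniformly from the numbers whose quantile $x$ under $\mu_{\tau_s}$ lies in $\mathrm{Bad}(S,h)$. Append $(s,U,h(x))$ to the index and $(x,h(x))$ to $S$. By Lemma~\ref{lem:learner}, at most $K$ triples are appended in total. By \eqref{eq:good}, the resulting process $\epsilon$-tracks $h$.

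In this procedure each $U_j$ has conditional density at most $1/\epsilon$, and everything else is determined by the $U_j$. Hence the law of the generated index has density, with respect to $\Pi$, at most
\[
(K+1)\prod_{j=1}^a\frac{2(b_j+1)(b_j+2)}{\epsilon}\le(K+1)\Big(\frac2\epsilon\Big)^K\Big(2+\frac RK\Big)^{2K}=:e^{A}.
\]
Here we padded the gaps with zeros to length $K$, and used $\sum_jb_j\le R$ together with the AM--GM inequality. Since this law is supported on indices whose process $\epsilon$-tracks $h$, those indices have $\Pi$-measure at least $e^{-A}$. The variable $A$ does not depend on $h$. The bound on $\E A$ follows from $L\le K=O(L)$ and Lemma~\ref{lem:epochs}.
\end{proof}

\section{Closure bounds for threshold dimension}

\begin{defn}[Threshold dimension]\label{def:tdim}
For $\MF\subseteq\{0,1\}^X$, the {\normalfont threshold dimension} $\Tdim(\MF)$ is the largest $N$ for which some $x_1,\ldots,x_N\in X$ and $f_1,\ldots,f_N\in\MF$ satisfy $f_i(x_j)=\One[i\ge j]$ for all $i,j$. For $\MF\subseteq\R^X$ and $\gamma>0$, let $\Tdim_\gamma(\MF)$ be the largest $N$ for which some $x_1,\ldots,x_N\in X$ and $f_1,\ldots,f_N\in\MF$ satisfy
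\begin{equation}\label{eq:ladder}
f_i(x_j)\ge f_j(x_i)+\gamma\qquad\text{for all }i>j.
\end{equation}
\end{defn}

Condition \eqref{eq:ladder} holds in particular when the $f_i$ express thresholds with margin $\gamma$, that is, when for some $\theta$ we have $f_i(x_j)\ge\theta+\gamma$ for $i\ge j$ and $f_i(x_j)\le\theta$ for $i<j$. Theorem~\ref{thm:margin} bounds $\Tdim_\gamma$ for votes, with no dependence on the number of voters.

\begin{theorem}\label{thm:margin}
Let $\MH_1,\ldots,\MH_k\subseteq\{0,1\}^X$ satisfy $\Ldim(\MH_c)\le L$ and $\Ldim^*(\MH_c)\le L^*$, where $L,L^*\ge1$. Let $\sum_c|w_c|\le1$ and $\gamma\in(0,1]$. Then
\[
\log\Tdim_\gamma\Big(\sum_cw_c\MH_c\Big)=O\Big(\frac{L\log(2+L^*/L)}{\gamma}\Big).
\]
In particular, if $L,L^*\le\ell$, then $\Tdim_\gamma(\sum_cw_c\MH_c)\le2^{O(\ell/\gamma)}$.
\end{theorem}
\begin{proof}
Suppose that $x_1,\ldots,x_N$ and $f_i=\sum_cw_ch_{c,i}$ satisfy \eqref{eq:ladder}, where $h_{c,i}\in\MH_c$. We may assume $N\ge4$. Restrict each class to $\{x_1,\ldots,x_N\}$, and add a point $\star$ on which all hypotheses vanish. This does not increase $\Ldim$. It adds at most one function to the dual class, so it increases $\Ldim^*$ by at most one.

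Let $I_j=[(j-1)\pi/N,\,j\pi/N)$. Use the placement that sends $e^{\mathrm{i}\phi}$ to $x_j$ for $\phi\in I_j$, and sends the rest of the circle to $\star$. For $r\in(0,1)$ put
\[
\kappa_r(i,j)=\frac1{4\pi^2}\int_{I_i}\int_{I_j}Q_r(\theta-\phi)\,d\phi\,d\theta .
\]
The kernel $Q_r$ is odd and is nonnegative on $[0,\pi]$. Hence $\kappa_r(i,j)=-\kappa_r(j,i)$, and $\kappa_r(i,j)\ge0$ for $i>j$. By \eqref{eq:ladder} and Theorem~\ref{thm:max},
\begin{align*}
\gamma\sum_{i>j}\kappa_r(i,j)\le\sum_{i,j}\kappa_r(i,j)f_i(x_j)
&=\sum_cw_c\sum_i\frac1{2\pi}\int_{I_i}v_{h_{c,i}}(re^{\mathrm{i}\theta})\,d\theta\\
&\le\sum_c\frac{|w_c|}{2\pi}\int_0^{2\pi}\max_{h\in\MH_c}|v_h(re^{\mathrm{i}\theta})|\,d\theta
=O\big(L\log(2+L^*/L)\big).
\end{align*}

It remains to bound the sum on the left from below. As $r\to1$ we have $Q_r(t)\to\cot(t/2)$, which is at least $1/t$ for $0<t\le\pi/2$. Suppose $i-j=b$ with $1\le b\le\lfloor N/2\rfloor-1$. On $I_i\times I_j$ we have $0<\theta-\phi\le(b+1)\pi/N\le\pi/2$, so Fatou's lemma gives
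\[
\liminf_{r\to1}\kappa_r(i,j)\ge\frac1{4\pi N(b+1)} .
\]
Each such $b$ arises from at least $N/2$ pairs $(i,j)$. Thus $\liminf_{r\to1}\sum_{i>j}\kappa_r(i,j)=\Omega(\log N)$, and the theorem follows.
\end{proof}

Since $\Ldim^*(\MH)\le2^{O(\Ldim(\MH))}$ \cite{HL}, Theorem~\ref{thm:margin} also gives the bound $2^{O(L^2/\gamma)}$ with no assumption on the dual classes. For Boolean rules we obtain the following.

\begin{corollary}\label{cor:maj}
Suppose that $\Ldim(\MH_c)\le\ell$ and $\Ldim^*(\MH_c)\le\ell$ for all $c\in[k]$, where $\ell\ge1$. Let $G(z)=\One[\sum_ca_cz_c\ge\theta]$, where the $a_c$ are integers with $\sum_c|a_c|\le W$ and $W\ge1$. Then
\[
\Tdim(G(\MH_1,\ldots,\MH_k))\le2^{O(W\ell)} .
\]
In particular, $\Tdim(\Maj_k(\MH_1,\ldots,\MH_k))\le2^{O(k\ell)}$.
\end{corollary}
\begin{proof}
If $G(z)=1$ and $G(z')=0$, then $\sum_ca_cz_c\ge\sum_ca_cz'_c+1$. So any $N$ thresholds in $G(\MH_1,\ldots,\MH_k)$ yield \eqref{eq:ladder} with $w_c=a_c/W$ and $\gamma=1/W$. Now apply Theorem~\ref{thm:margin}.
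\end{proof}

Combining this with Lemma~\ref{lem:closure} and its dual form handles a majority of $k/b$ arbitrary gates, each reading its own $b\ge2$ inputs. Such a rule gives threshold dimension at most $2^{O(k\ell\log b)}$.

To pass to an assumption on threshold dimension, let $\Lambda(d)$ be the largest Littlestone dimension of a class of threshold dimension at most $d$. Terry \cite[Theorem 1.1]{Terry} proved that $\Lambda(d)=O(d^6)$, and announced there a second proof giving $\Lambda(d)=O(d\log^2d)$.

\begin{corollary}\label{cor:tdim}
Suppose that $\Tdim(\MH_c)\le d$ for all $c\in[k]$, where $d\ge1$. Let $\sum_c|w_c|\le1$ and $\gamma\in(0,1]$. Then
\[
\Tdim_\gamma\Big(\sum_cw_c\MH_c\Big)\le2^{O(\Lambda(d)/\gamma)}
\qquad\text{and}\qquad
\Tdim(\Maj_k(\MH_1,\ldots,\MH_k))\le2^{O(k\Lambda(d))}.
\]
\end{corollary}
\begin{proof}
Reversing the order of the indices in Definition~\ref{def:tdim} shows that a class and its dual have the same threshold dimension. So Theorem~\ref{thm:margin} and Corollary~\ref{cor:maj} apply with $\ell=\Lambda(d)$.
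\end{proof}

We finish with lower bounds. As in \cite{GGKM}, the construction compares numbers digit by digit. Its second part uses the following result of Alon et al., in the form stated in \cite{GGKM}.

\begin{lemma}[\cite{ABMS}, Theorem 2.2]\label{lem:abms}
Let $d\ge6$ and $D=2^{\lfloor d/5\rfloor}$. There is a class $\MC$ on $\{0,\ldots,D-1\}$ with $\Tdim(\MC)\le d$ such that, for each $0\le b<D$, the function $x\mapsto\One[x\le b]$ is the OR of two members of $\MC$.
\end{lemma}

\begin{proposition}\label{prop:lb}
Let $\gamma\in(0,1/2]$ and $k\ge8$.
\begin{enumerate}
\item For $\ell\ge2$, there are classes with $\Ldim,\Ldim^*\le\ell$ whose uniform vote has $\Tdim_\gamma\ge2^{\Omega(\ell/\gamma)}$. There are also $k$ such classes whose majority has $\Tdim\ge2^{\Omega(k\ell)}$.
\item For $d\ge6$, the same holds for classes with $\Tdim\le d$, with $d$ in place of $\ell$.
\end{enumerate}
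\end{proposition}
\begin{proof}
Order $X=\{0,\ldots,D-1\}^n$ lexicographically, and write $x_{<j}$ for the first $j-1$ digits of $x$. For $a\in X$ and $j\in[n]$, let
\[
h_{j,a}(x)=\One[x_{<j}=a_{<j}\text{ and }x_j<a_j].
\]
Then $\sum_jh_{j,a}(x)=\One[x<a]$.

For the first part, take $D=2^{\ell-1}$ and $\MH_j=\{h_{j,a}:a\in X\}$. An online learner can predict $0$ until its first mistake, which reveals $a_{<j}$. It can then find $a_j$ by halving, with at most $\ell-1$ further mistakes. Hence $\Ldim(\MH_j)\le\ell$. The same argument with $a$ and $x$ exchanged gives $\Ldim^*(\MH_j)\le\ell$.

For the second part, take $D$ and $\MC$ from Lemma~\ref{lem:abms}. Let $\MH_j$ consist of the zero function and the functions $x\mapsto\One[x_{<j}=a_{<j}]f(x_j)$, for $a\in X$ and $f\in\MC$. In any system of thresholds, one point is labeled $1$ by all the hypotheses, and one hypothesis labels all the points $1$. So the whole system shares a single prefix, and $\Tdim(\MH_j)\le\Tdim(\MC)\le d$. Each $h_{j,a}$ is the OR of two members of $\MH_j$, so we use every $\MH_j$ twice.

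In both parts we have at most $2n$ classes. For each $a\in X$ we can pick one member from each class so that their sum is at least $1$ on $\{x<a\}$ and is $0$ elsewhere. With $n=\lfloor1/(2\gamma)\rfloor$, the uniform vote therefore has $\Tdim_\gamma\ge D^n$.

For majority, take $n=\lfloor k/4\rfloor$. Add $\lfloor k/2\rfloor$ classes containing only the constant $1$, and fill the remaining places with classes containing only the constant $0$. The majority then realizes every function $x\mapsto\One[x<a]$, so its threshold dimension is at least $D^n-1$.
\end{proof}

\section{Future work}\label{sec:future}
The question of \cite{GGKM} remains open for arbitrary rules. Our argument uses the linearity of a vote, and we do not know whether the parity of $k$ classes of bounded threshold dimension has threshold dimension $2^{O(k)}$.

For votes, the dependence on $k$ and $\gamma$ is now determined, and two questions about the dimension remain. The first is whether $\Lambda(d)$ can be replaced by $d$ in Corollary~\ref{cor:tdim}. The second is whether Theorem~\ref{thm:max} holds with the bound $O(L)$, with no reference to the dual class.

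\end{document}
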